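# Log-Supermodular Point Processes: Tight Upper Bounds and Inference with Polynomially Many Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the partition function $Z_f=\sum_{S\subseteq V}e^{f(S)}$ of a supermodular function $f$ given by a value oracle. Iyer and Bilmes showed that polynomially many queries cannot compute it exactly, even for functions with short descriptions, and independently of P versus NP. We show that this barrier disappears for approximation. For every supermodular function computable by a polynomial-size circuit, polynomially many value queries suffice to estimate $Z_f$ within a factor $1\pm\epsilon$ and to sample from the process. The circuit is not given to the algorithm. The running time is polynomial with an NP oracle, so any proof of hardness for these functions would separate P from NP. The main tool is a reverse form of the Gibbs variational inequality. Any autoregressive model yields an *upper* bound on $\log Z_f$, which can be estimated by evaluating $f$ along a random chain of $n+1$ sets, and which is exact when the model is correct. This also gives a polynomial-time certificate for untrusted inference routines, and instance checkers for #BIS and the ferromagnetic Potts model. For Log-submodular processes, both estimation and certification need exponentially many queries.

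## 1 Introduction

Let $V=\{1,\dots,n\}$. A function $f:2^V\to\mathbb R$ is supermodular if $f(S)+f(T)\le f(S\cup T)+f(S\cap T)$ for all $S,T$, and submodular if $-f$ is supermodular. A Log-supermodular point process is a distribution

$$\mathcal P_f(S)=\frac{e^{f(S)}}{Z_f},\qquad Z_f=\sum_{S\subseteq V}e^{f(S)}, \tag{1}$$

with $f$ supermodular. Such processes model attraction and cooperation. They include ferromagnetic Ising models with arbitrary fields and the higher-order models used in image segmentation [8, 18].

The mode of (1) can be found in polynomial time, and its optimality has a short certificate consisting of values of $f$ along a few chains of sets [10, 15]. It is natural to ask whether the same is true of the sum. Iyer and Bilmes [18] studied this question in the value oracle model. They ruled out exact computation by hiding a random set inside an otherwise symmetric function. For approximation, they contrasted the additive $O(n)$ guarantee for $\log Z_f$ [8] with an $O(\log n)$ guarantee for their Submodular Point Processes, in which $\mathcal P(S)\propto f(S)$.

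The difficulty lies in bounding $Z_f$ from above. For any random set $X$ with law $q$, the Gibbs identity

$$\mathbb E f(X)+H(X)=\log Z_f-\mathrm{KL}(q\,\|\,\mathcal P_f) \tag{2}$$

gives a lower bound that is tight when $q=\mathcal P_f$. However, samples from $q$ cannot reveal a heavy region that $q$ never visits. We show that a suitable random *chain* through $X$ does reveal such regions when $f$ is supermodular.

## 2 Log-Supermodular Point Processes

Write $[i]=\{1,\dots,i\}$, $S+i=S\cup\{i\}$, $x_+=\max(x,0)$ and $\phi(t)=\log(1+e^t)$. Modular functions may have a constant term. We call $f$ *$M$-Lipschitz* if $|f(S+i)-f(S)|\le M$ for all $S,i$. Throughout, $M\ge1$ and $\epsilon,\delta\in(0,1)$.

The generalized partition function of [18] is $Z_f(A,B)=\sum_{A\subseteq S\subseteq B}e^{f(S)}$. For $S\subseteq[i]$ define

$$W_i^f(S)=\log Z_f\big(S,\;S\cup\{i+1,\dots,n\}\big),$$

so that $W_0^f=\log Z_f$ and $W_n^f=f$. The *logits* of $f$ are $u_i^f(S)=W^f_i(S+i)-W^f_i(S)$ for $S\subseteq[i-1]$. They satisfy

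$$W_{i-1}^f(S)=W_i^f(S)+\phi(u_i^f(S)). \tag{3}$$

Under $\mathcal P_f$, the probability that $i\in X$ given $X\cap[i-1]=S$ is $\phi'(u_i^f(S))$. The logits of an $M$-Lipschitz function lie in $[-M,M]$.

We use one classical fact: marginals of a Log-supermodular distribution are Log-supermodular [1, 21]. Hence, for supermodular $f$, each $u_i^f$ is nondecreasing under inclusion.

A *guide* is any collection of functions $u_i:2^{[i-1]}\to\mathbb R$. It represents an untrusted guess at the logits, such as an autoregressive model or a heuristic for $Z_f(A,B)$. A randomized heuristic becomes a guide once its random tape is fixed.

**Existing Work:** Djolonga and Krause [8] bound $Z_f$ using modular functions. Perturb-and-MAP bounds [16] improve their upper bound [25], but are not tight in general. Bidirectional Monte Carlo [14] gives converging upper bounds, but needs an exact sample from the target. Markov chains are known to mix under weak-interaction conditions [13, 23], while diagnosing convergence of general chains is hard [3].

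The ferromagnetic Ising model with consistent fields has a fully polynomial randomized approximation scheme (FPRAS) [19]. With arbitrary fields it is as hard as #BIS, the problem of counting independent sets in bipartite graphs [9, 12]. The best general result we know in the literature is by Liu and Yin [22], who approximate Log-supermodular sums at fixed accuracy in time $\exp(O(n^{1/3}\log^{4/3}n))$. We know of no earlier polynomial query bound for all efficiently computable supermodular functions.

Our upper bound draws on sequential perturb-and-MAP [16, 17] and on martingale duality in stochastic control [5]. The query algorithm combines it with the halving method of learning theory, implemented with an NP oracle as in [6]. To our knowledge, the random chain and the resulting inequality are new.

Our contributions are as follows. **1)** We give an upper bound on $\log Z_f$ that is valid for every guide and exact for the correct one (Theorem 1). **2)** We turn it into a polynomial-time certificate for untrusted inference, valid for every supermodular function with polynomially bounded marginal gains (Theorem 2). **3)** We prove that polynomially many queries suffice for inference whenever $f$ has a polynomial-size description (Theorems 3 and 4). **4)** We apply these results to mixtures with arbitrarily many components, to #BIS, and to the Potts model. We do not obtain an FPRAS: the running time in Theorem 4 is polynomial only with an NP oracle.

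## 3 Probabilistic Inference

We begin with the Log-submodular case, which shows that a short description does not by itself help an oracle algorithm. We then construct the upper bound and derive the algorithms.

### 3.1 Hardness And Approximation Factors

The following is a rescaling of an instance of Feige, Mirrokni and Vondrák [11].

**Lemma 1.** *For even $n$ there are $O(1)$-Lipschitz submodular functions $f_0$ and $f_R$, indexed by the sets $R$ of size $n/2$, such that $\log Z_{f_R}\ge\log Z_{f_0}+0.3n$. For every fixed $S$ and uniformly random $R$,*

$$\Pr[f_R(S)\ne f_0(S)]\le 2e^{-n/16}.$$

*Proof.* Put $a=|S\cap R|$ and $b=|S\setminus R|$, and define

$$f_0(S)=\tfrac{16}{n}|S|(n-|S|),\qquad f_R(S)=f_0(S)+\tfrac{16}{n}\big(|a-b|-\tfrac n4\big)_+^2 .$$

The mixed second differences of $f_0$ equal $-32/n$, and those of the added term are at most $32/n$. Both functions are therefore submodular, and their marginal gains are bounded by a constant.

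We have $\log Z_{f_0}\le 4n+n\log2$, whereas $\log Z_{f_R}\ge f_R(R)=5n$. The functions differ at $S$ only if $|a-|S|/2|>n/8$. Hoeffding's inequality for sampling without replacement bounds the probability of this event by $2e^{-n/16}$. $\square$

An algorithm making $Q$ queries distinguishes $f_0$ from a random $f_R$ with advantage at most $2Qe^{-n/16}$. So even additive error $0.1n$ needs exponentially many queries. The same holds for certifying the true logits of $f_0$, because the same guide could be presented with $f_R$.

We now turn to supermodular functions. Algorithm 1 builds a maximal chain by inserting one element at a time. Each set on the chain carries a score $v$, which plays the role of its log-probability, and one set $X$ is marked. The algorithm makes $O(n^2)$ calls to the guide and none to $f$.

**Algorithm 1** Sampling a scored chain

**Input:** A guide $u$.

Start with the chain $(\emptyset)$, the score $v(\emptyset)=0$, and $X=\emptyset$. For $i=1,\dots,n$, let $C_0\subset\dots\subset C_{i-1}$ be the current chain, with $X=C_k$, and do the following.

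1. For $0\le j\le i-1$, set $t_j=\max_{m\le j}u_i(C_m)$.
2. Set $r_{i-1}=1$. For $0\le j<i-1$, set
$$r_j=\frac{\phi(t_{j+1})-\phi(t_j)}{t_{j+1}-t_j},$$
read as $\phi'(t_j)$ when $t_{j+1}=t_j$.
3. Draw $\theta$ uniformly from $(0,1)$ and let $J=\min\{j:\theta\le r_j\}$.
4. Replace the chain by $C_0,\dots,C_J,\;C_J+i,\dots,C_{i-1}+i$.
5. In terms of the old scores, give $C_j$ the score $v(C_j)-\phi(t_j)$ for $j\le J$, and give $C_j+i$ the score $v(C_j)+t_j-\phi(t_j)$ for $j\ge J$.
6. If $\theta\le\phi'(t_k)$, add $i$ to $X$.

**Output:** The final chain $C_0\subset\dots\subset C_n$, its scores, and $X$.

Put $r_{-1}=0$. Convexity of $\phi$ gives $r_{j-1}\le\phi'(t_j)\le r_j$, so $\Pr[J\le j]=r_j$. It also shows that $X$ stays on the chain: if $i$ is added then $J\le k$, and otherwise $J\ge k$.

Given the output, query $f$ on the chain and define

$$d_j=f(C_j)-v(C_j),\qquad Y^-=f(X)-v(X),\qquad Y^+=d_0+\sum_{j=1}^n(d_j-d_{j-1})_+ . \tag{4}$$

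The insertion probabilities were chosen to have the following property.

**Lemma 2.** *Condition on the history before step $i$, and let $\psi(w)=\phi(t_0)+\mathbb E(w-t_J)_+$. Then $\psi(t_j)=\phi(t_j)$ for all $j$, and $\psi(w)\ge\phi(w)$ for all real $w$.*

*Proof.* The function $\psi$ is continuous and equals $\phi(t_0)$ for $w\le t_0$. On a nonempty interval $(t_j,t_{j+1})$ its slope is $\Pr[J\le j]=r_j$. Thus it linearly interpolates $\phi$ at the points $t_j$, and by convexity it lies above $\phi$ between them. To the left of $t_0$ its slope is $0$, and to the right of $t_{i-1}$ its slope is $1$. Since $0<\phi'<1$, it lies above $\phi$ there too. $\square$

A modular function on $2^{[i]}$ is uniquely determined by its values on a maximal chain, and these values may be arbitrary. Let $\ell_i$ be the modular function that agrees with the scores after step $i$, with $\ell_0=0$.

**Lemma 3.** *For every set function $f$ and every guide,*

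$$\log Z_f\le\mathbb E\max_{S\subseteq V}\,[f(S)-\ell_n(S)].$$

*Proof.* Let $\Phi_i=\max_{S\subseteq[i]}[W_i^f(S)-\ell_i(S)]$. Then $\Phi_0=\log Z_f$, and $\Phi_n$ is the maximum in the statement. It suffices to show that $\Phi_i$ is a submartingale. Condition on the history before step $i$, and let $C_0,\dots,C_{i-1}$ denote the chain at that time.

The new scores of $C_J+i$ and $C_J$ differ by $t_J$. By modularity,

$$\ell_i(S+i)=\ell_i(S)+t_J\qquad\text{for all }S\subseteq[i-1]. \tag{5}$$

Using step 5 directly for $j\le J$, and together with (5) for $j>J$, we get

$$\ell_i(C_j)=\ell_{i-1}(C_j)-\phi(t_j)+(t_j-t_J)_+ .$$

By Lemma 2, the expectation of the right side is $\ell_{i-1}(C_j)-\phi(t_0)$. Two modular functions that agree on a maximal chain are equal, so

$$\mathbb E\,\ell_i(S)=\ell_{i-1}(S)-\phi(t_0)\qquad\text{for all }S\subseteq[i-1]. \tag{6}$$

Let $S$ attain $\Phi_{i-1}$, and put $w=u_i^f(S)$. Both are fixed by the conditioning. Taking the better of $S$ and $S+i$ and using (5),

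$$\Phi_i\ge W_i^f(S)-\ell_i(S)+(w-t_J)_+ .$$

Now (6), Lemma 2 and (3) give

$$\mathbb E\,\Phi_i\ \ge\ W_i^f(S)-\ell_{i-1}(S)+\psi(w)\ \ge\ W_{i-1}^f(S)-\ell_{i-1}(S)=\Phi_{i-1}.\qquad\square$$

**Lemma 4.** *Let $h$ be supermodular, and suppose that $|u_i(S)-u_i^h(S)|\le\eta$ for all $i,S$. Then every set $C$ on the final chain satisfies*

$$|v(C)-h(C)+\log Z_h|\le n\eta .$$

*Proof.* In step $i$, the sequence $u_i^h(C_j)$ is nondecreasing in $j$. Hence the running maximum satisfies $|t_j-u_i^h(C_j)|\le\eta$. By (3), with $w=u_i^h(C_j)$,

$$W_i^h(C_j)=W_{i-1}^h(C_j)-\phi(w),\qquad W_i^h(C_j+i)=W_{i-1}^h(C_j)+w-\phi(w).$$

These are the updates of step 5 with $w$ in place of $t_j$. Both $\phi(t)$ and $t-\phi(t)$ are $1$-Lipschitz. By induction, the scores after step $i$ are within $i\eta$ of $W_i^h-\log Z_h$. $\square$

**Theorem 1.** *Let $f$ be supermodular, let $u$ be any guide, and let $q$ be the law of the marked set $X$. Then*

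$$\mathbb E\,Y^-+\mathrm{KL}(q\,\|\,\mathcal P_f)\ \le\ \log Z_f\ \le\ \mathbb E\,Y^+ . \tag{7}$$

*If $u=u^f$, then $Y^-=Y^+=\log Z_f$ on every run.*

*Proof.* The function $d=f-\ell_n$ is supermodular, and $d(C_j)=d_j$. Let $a_j$ be the element of $C_j\setminus C_{j-1}$. For any $S$, add its elements in the order of the chain. The gain of $a_j$ at $S\cap C_{j-1}$ is at most its gain at $C_{j-1}$. This gives Edmonds' greedy bound

$$d(S)\le d_0+\sum_{j:\,a_j\in S}(d_j-d_{j-1})\le Y^+ .$$

Lemma 3 now yields the upper bound.

For the lower bound, note that step $i$ changes the score of the marked set by the logarithm of the conditional probability of the decision just made. Therefore

$$-\mathbb E\,v(X)=\sum_{i=1}^n H\big(\mathbf 1[i\in X]\ \big|\ \text{history before step }i\big)\le H(X),$$

where the inequality holds because that history determines $X\cap[i-1]$. Now apply (2).

Finally, if $u=u^f$, Lemma 4 gives $d_j=\log Z_f$ for all $j$. $\square$

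We will also need the following estimate, valid for every real $z$:

$$|Y^+-z|\le\sum_{j=0}^n|d_j-z|. \tag{8}$$

To see it, put $b_0=1$, $b_{n+1}=0$, and $b_j=\mathbf 1[d_j>d_{j-1}]$ otherwise. Then $Y^+=\sum_{j=0}^n(b_j-b_{j+1})d_j$, and these coefficients lie in $\{-1,0,1\}$ and sum to $1$.

**Corollary 1.** *For every supermodular $h$ there is a random maximal chain such that, for all supermodular $f$,*

$$|\log Z_f-\log Z_h|\le\mathbb E\sum_{j=0}^n|f(C_j)-h(C_j)| .$$

*Proof.* Use the guide $u^h$. By Lemma 4, $d_j-\log Z_h=f(C_j)-h(C_j)$. Apply (7) and (8), noting that $Y^-$ is one of the $d_j$. $\square$

The chain depends only on $h$. Consequently, a supermodular function with bounded gains cannot be modified so that $\log Z$ changes noticeably while every fixed query is very unlikely to detect the change. In particular, Lemma 1 has no supermodular analogue.

### 3.2 Certifying Untrusted Inference

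In statements about running time, oracle values are rationals of polynomial length. Exponentials, logarithms and random draws are computed to polynomially many bits. All variables below have bounded range, so the effect of this rounding is exponentially small, and we suppress it.

**Theorem 2.** *Let $f$ be supermodular and $M$-Lipschitz, and let $\alpha\in(0,1)$. Given any guide, a randomized algorithm outputs an interval $[L,U]$ using $O(n^3M\alpha^{-1}\log(2/\delta))$ value queries. Its running time and number of guide calls are polynomial in $n,M,1/\alpha$ and $\log(1/\delta)$.*

*(a) With probability at least $1-\delta$, we have $\log Z_f\in[L,U]$ and $\mathrm{KL}(q\,\|\,\mathcal P_f)\le U-L$. Here $q$ is the law of $X$ in Algorithm 1, run with the guide clipped to $[-M,M]$.*

*(b) Suppose the guide is within $\eta$ of the logits of an $M$-Lipschitz supermodular function $h$, and $|f-h|\le\eta'$ on every queried set. Then*

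$$U-L\le2\alpha+(n+2)(\eta'+n\eta).$$

*Proof.* Clip the guide to $[-M,M]$. Put $B=8n^2M$, and run Algorithm 1 independently $N=\lceil(1+B/\alpha)\log(2/\delta)\rceil$ times. Output

$$L=\min Y^--\alpha,\qquad U=\max Y^++\alpha,$$

with the minimum and maximum taken over the runs. Each run costs $n+1$ queries.

(a) Each step changes a score by an amount in $[-2M,0]$. Thus $d_j-f(\emptyset)\in[-nM,3nM]$, and each of $Y^-,Y^+$ lies in a fixed interval of length at most $4n(n+1)M\le B$.

Let $p=\Pr[Y^+>\mathbb EY^+-\alpha]$. Then

$$0=\mathbb E(Y^+-\mathbb EY^+)\le pB-(1-p)\alpha,$$

so $p\ge\alpha/(B+\alpha)$. Hence $\Pr[U<\mathbb EY^+]\le(1-p)^N\le\delta/2$. In the same way, $\Pr[L>\mathbb EY^-]\le\delta/2$. Outside these two events, both claims follow from (7).

(b) The logits of $h$ lie in $[-M,M]$, so clipping does not increase the error. By Lemma 4, every observed $d_j$ is within $\kappa=\eta'+n\eta$ of $\log Z_h$. Thus $Y^-\ge\log Z_h-\kappa$, and (8) gives $Y^+\le\log Z_h+(n+1)\kappa$. $\square$

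Taking $h=f$ shows that an accurate guide produces a short interval. By part (a), an inaccurate guide can widen the interval but cannot reduce its confidence level.

### 3.3 Inference With Polynomially Many Queries

Part (b) of Theorem 2 only asks that $f$ and $h$ agree on the queried sets. So testing a hypothesis $h$ has two possible outcomes: we determine $\log Z_f$, or we find a set on which $h$ is wrong. This lets us dispense with an external guide.

**Theorem 3.** *Let $\mathcal H$ be a known family of at most $2^s$ set functions, with $s\ge2$, and put $\eta=\epsilon/(18n^3)$. Let $f$ be supermodular and $M$-Lipschitz, with $\|f-h^*\|_\infty\le\eta$ for some unknown $h^*\in\mathcal H$. There is a randomized algorithm that makes*

$$O\!\left(\frac{s\,n^3M}{\epsilon}\log\frac s\delta\right)$$

*value queries and outputs an interval of length at most $\epsilon$, together with a sampler that makes no further queries. With probability at least $1-\delta$, the interval contains $\log Z_f$ and the law $q$ of the sampler satisfies $\mathrm{KL}(q\,\|\,\mathcal P_f)\le\epsilon$.*

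*Proof.* Maintain a set of surviving candidates, initially $\mathcal H$. In each round, let $g$ be their pointwise median. Call $S$ a *mistake* if $|g(S)-f(S)|>\eta$.

On finding a mistake $S$, delete every candidate that differs from $f(S)$ by more than $\eta$ at $S$, and begin a new round. This deletes at least half of the candidates and never deletes $h^*$. There are therefore at most $s+1$ rounds. Each round has two steps.

*Step 1.* Without querying $f$, search for $S$ and distinct $i,j\notin S$ that violate one of

$$|g(S+i)-g(S)|\le M+2\eta,$$

$$g(S+i+j)+g(S)-g(S+i)-g(S+j)\ge-4\eta .$$

(The first condition involves only $S$ and $i$.) If there is a violation, query the two or four sets involved. Since $f$ is $M$-Lipschitz and supermodular, one of them is a mistake.

*Step 2.* If there is no violation, define

$$h(S)=g(S)+4\eta\binom{|S|}{2}.$$

Its mixed second differences are nonnegative, so $h$ is supermodular. It is $(M+1)$-Lipschitz, and $\|h-g\|_\infty\le2n(n-1)\eta$. Compute a guide within $\eta$ of the logits of $h$, which needs no queries to $f$. Run Theorem 2 with this guide, Lipschitz bound $M+1$, $\alpha=\epsilon/4$, and failure probability $\delta/(s+1)$.

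If a queried set is a mistake, begin a new round. Otherwise $|f-h|\le2n^2\eta$ on all sets queried in this step, and Theorem 2(b) gives

$$U-L\le\frac\epsilon2+(n+2)(2n^2+n)\eta\le\frac\epsilon2+9n^3\eta=\epsilon .$$

Output $[L,U]$, and output Algorithm 1 with the clipped guide as the sampler.

Each round uses fresh randomness. By a union bound, Theorem 2(a) holds in all rounds with probability at least $1-\delta$. Multiplying the queries per round by $s+1$ gives the stated bound. $\square$

The algorithm need not identify $f$. When it stops, the median may still be far from $f$ on many sets, but Theorem 1 certifies that these errors have little effect on the partition function.

We next remove the dependence on $M$ and bound the computation. Say that $f$ has *description size* at most $s$ if a Boolean circuit encoded in $s$ bits computes $f(S)$, as a binary fraction, from the indicator vector of $S$.

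We use two standard randomized procedures with an NP oracle. Given a Boolean circuit, one can estimate its number of satisfying assignments within a factor $1\pm\gamma$ [24], and one can sample a uniform satisfying assignment if one exists [20, 2]. With failure probability $\beta$, these take time polynomial in the circuit size, $1/\gamma$ and $\log(1/\beta)$. The NP oracle is an ordinary satisfiability oracle and has no access to $f$.

**Theorem 4.** *Let $f$ be any supermodular function of description size at most $s$, available only through a value oracle. There is a randomized algorithm that, with probability at least $1-\delta$, estimates $\log Z_f$ within $\epsilon$ and produces a sampler within total variation distance $\sqrt\epsilon$ of $\mathcal P_f$. It makes $\mathrm{poly}(n,s,1/\epsilon,\log(1/\delta))$ value queries. With an NP oracle, the algorithm and the sampler run in time polynomial in the same parameters.*

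*Proof.* We first reduce to a Lipschitz function. Let $\lambda=\lceil\log(2n/\epsilon)\rceil$ and

$$\tilde f(S)=\max_{T\subseteq V}\,\big[f(T)-\lambda|S\triangle T|\big].$$

The expression in brackets is jointly supermodular in $(S,T)$. Taking the union and intersection of two maximizers shows that $\tilde f$ is supermodular. It is also $\lambda$-Lipschitz. Since

$$e^{f(S)}\le e^{\tilde f(S)}\le\sum_Te^{f(T)-\lambda|S\triangle T|},$$

we have

$$Z_f\le Z_{\tilde f}\le(1+e^{-\lambda})^nZ_f\le e^{\epsilon/2}Z_f .$$

It follows that $\mathcal P_{\tilde f}\ge e^{-\epsilon/2}\mathcal P_f$ pointwise, so the two distributions are within total variation distance $\epsilon/2$.

Evaluating $\tilde f$ is a submodular minimization, which takes deterministic polynomial time in the value oracle model [15]. In particular, $\tilde f$ has description size at most a known polynomial $s'$ in $n$, $s$ and $\lambda$.

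Apply Theorem 3 to $\tilde f$ with accuracy $\epsilon/2$, taking the $s'$-bit circuit encodings as candidates. Extending the interval downward by $\epsilon/2$ gives an interval of length at most $\epsilon$ for $\log Z_f$. By Pinsker's inequality, the sampler is within $\sqrt\epsilon/2+\epsilon/2\le\sqrt\epsilon$ of $\mathcal P_f$. This proves the query bound.

It remains to implement each round efficiently with an NP oracle.

*The median.* Whether an encoding survives can be tested in polynomial time from the recorded answers. Draw an odd number $k$ of independent uniform survivors, and let $g$ be their pointwise median. This is an explicit circuit of polynomial size.

Fix $S$, and let $a$ be the largest value such that at least a quarter of the survivors are at least $a$ at $S$. Fewer than a quarter exceed $a$, so Hoeffding's inequality gives $\Pr[g(S)>a]\le e^{-k/8}$. The lower quartile is handled symmetrically. With $k=O(n+\log(s'/\delta))$, a union bound over all sets and rounds shows that, except with probability $\delta/4$, every mistake deletes at least a quarter of the survivors. We may therefore stop after $O(s')$ rounds.

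*Step 1.* Since $g$ is an explicit circuit, finding a violation is an NP search problem.

*Step 2.* The weights $e^{h(S)-h(\emptyset)}$ lie between $e^{-n(\lambda+1)}$ and $e^{n(\lambda+1)}$. After scaling, they can be rounded to polynomial-length integers $w(S)$ with negligible relative error. Summing $w(S)$ over $A\subseteq S\subseteq B$ amounts to counting the pairs $(S,y)$ with $1\le y\le w(S)$. Approximate counting thus gives each logit of $h$ to the required accuracy.

There are fewer than $2^n$ logits. After amplification, one random tape of polynomial length is correct for all of them with the required probability. Fix that tape to obtain the guide, and evaluate it on demand.

Dividing the remaining failure probability among the sampling calls, the counting tapes and the $O(s')$ uses of Theorem 2 completes the proof. $\square$

Hence, if P = NP, Log-supermodular processes of polynomial description size have a black-box FPRAS. No hardness result for approximating them can be independent of P versus NP. This differs from exact computation [18] and from the Log-submodular case, where the hard functions have short descriptions and the lower bounds are unconditional.

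### 3.4 Subclasses And Mixtures

**Mixtures:** Let $f=\sum_kw_kf_k$, where the weights are nonnegative with known total $W$. Suppose the $f_k$ are supermodular, take values in $[-1,1]$, and belong to a known family of size $2^s$. The number of components is unrestricted, so $f$ may have no short exact description.

Draw $m=\lceil2W^2(n+2)/\eta^2\rceil$ components with probabilities $w_k/W$. By Hoeffding's inequality and a union bound over all sets, $W/m$ times their sum is uniformly within $\eta$ of $f$ with positive probability. There are at most $2^{sm}$ such sums, and $f$ is $2W$-Lipschitz. Theorem 3 therefore uses $\mathrm{poly}(n,s,W,1/\epsilon,\log(1/\delta))$ queries.

For example, take the components $-\mathbf 1[S\cap T\ne\emptyset]$ for $T\subseteq V$. This covers $\mathcal P(S)\propto e^{-c(S)}$ for every set cover or facility location function $c$, with $s=n$ and $W=c(V)$.

**Bipartite Independent Sets:** For a bipartite graph with sides $V$ and $R$, let $N(S)$ be the neighborhood of $S$ and put $f(S)=|R\setminus N(S)|\log2$. This function is supermodular, its gains are at most $|R|$ in absolute value, and $Z_f$ is the number of independent sets. Moreover, $Z_f(A,B)$ counts the independent sets of the subgraph induced on $(B\setminus A)\cup(R\setminus N(A))$. We obtain an instance checker in the sense of Blum and Kannan [4].

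**Corollary 2.** *There is a randomized polynomial-time procedure which, given a bipartite graph, parameters $\epsilon,\delta$, and oracle access to any program $\Pi$, outputs an interval. With probability at least $1-\delta$, the interval contains the logarithm of the number of independent sets. If $\Pi$ is a correct randomized approximation scheme for #BIS, then with probability at least $1-\delta$ the interval has length at most $\epsilon$.*

*Proof.* Each logit is the logarithm of the ratio of two counts for induced subgraphs. Ask $\Pi$ for these counts with enough accuracy to obtain logit error $\eta=\epsilon/(2n(n+2))$. Replace invalid answers by $1$, take medians of $O(n+\log(1/\delta))$ runs, and fix the random tapes.

This defines a guide for every $\Pi$, so Theorem 2(a) applies. If $\Pi$ is correct, then with probability at least $1-\delta$ all logits are accurate. Apply Theorem 2(b) with $h=f$, $\eta'=0$ and $\alpha=\epsilon/4$. $\square$

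**Ferromagnetic Potts Models:** Let $V$ be the edge set of a multigraph, and let $\kappa(S)$ count the components of the spanning subgraph with edges $S$. For $Q\ge1$ and positive edge weights $x_e$, the function

$$f(S)=\kappa(S)\log Q+\sum_{e\in S}\log x_e$$

is supermodular, with gains bounded by a polynomial in the input length. Its partition function is that of the random-cluster model, which for integer $Q$ is the $Q$-state ferromagnetic Potts model.

The quantity $Z_f(A,B)$ equals $\prod_{e\in A}x_e$ times the partition function obtained by contracting $A$ and deleting $V\setminus B$. The proof of Corollary 2 therefore applies, with minors in place of induced subgraphs.

## 4 Discussion

Values along a chain certify the mode of a Log-supermodular process. Theorem 1 shows that values along a suitably random chain also certify its partition function. Inference in these models can therefore be checked in polynomial time, and it needs only polynomially many queries when the model has a short description. Lemma 1 shows that neither conclusion holds for Log-submodular processes.

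Two questions are left open here. The first is whether the query bound holds without any assumption on description size. Theorems 1 and 2 make no such assumption, and Corollary 1 shows that hiding a modification of one fixed function cannot give a negative answer. The second is whether the NP oracle can be removed from Theorem 4, which would give an FPRAS for #BIS.

## References

[1] R. Ahlswede and D. E. Daykin. An inequality for the weights of two families of sets, their unions and intersections. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 43, 1978.

[2] M. Bellare, O. Goldreich, and E. Petrank. Uniform generation of NP-witnesses using an NP-oracle. *Information and Computation*, 163, 2000.

[3] N. Bhatnagar, A. Bogdanov, and E. Mossel. The computational complexity of estimating MCMC convergence time. In *RANDOM*, 2011.

[4] M. Blum and S. Kannan. Designing programs that check their work. *Journal of the ACM*, 42, 1995.

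[5] D. B. Brown, J. E. Smith, and P. Sun. Information relaxations and duality in stochastic dynamic programs. *Operations Research*, 58, 2010.

[6] N. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, and C. Tamon. Oracles and queries that are sufficient for exact learning. *Journal of Computer and System Sciences*, 52, 1996.

[7] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*. Springer, 1983. (Background on chains and greedy bounds.)

[8] J. Djolonga and A. Krause. From MAP to marginals: Variational inference in Bayesian submodular models. In *NIPS*, 2014.

[9] M. Dyer, L. A. Goldberg, C. Greenhill, and M. Jerrum. The relative complexity of approximate counting problems. *Algorithmica*, 38, 2004.

[10] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

[11] U. Feige, V. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM Journal on Computing*, 40, 2011.

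[12] L. A. Goldberg and M. Jerrum. The complexity of ferromagnetic Ising with local fields. *Combinatorics, Probability and Computing*, 16, 2007.

[13] A. Gotovos, H. Hassani, and A. Krause. Sampling from probabilistic submodular models. In *NIPS*, 2015.

[14] R. Grosse, Z. Ghahramani, and R. Adams. Sandwiching the marginal likelihood using bidirectional Monte Carlo. arXiv:1511.02543, 2015.

[15] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[16] T. Hazan and T. Jaakkola. On the partition function and random maximum a-posteriori perturbations. In *ICML*, 2012.

[17] T. Hazan, S. Maji, and T. Jaakkola. On sampling from the Gibbs distribution with random maximum a-posteriori perturbations. In *NIPS*, 2013.

[18] R. Iyer and J. Bilmes. Submodular point processes with applications to machine learning. In *AISTATS*, 2015.

[19] M. Jerrum and A. Sinclair. Polynomial-time approximation algorithms for the Ising model. *SIAM Journal on Computing*, 22, 1993.

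[20] M. Jerrum, L. Valiant, and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 43, 1986.

[21] S. Karlin and Y. Rinott. Classes of orderings of measures and related correlation inequalities I. *Journal of Multivariate Analysis*, 10, 1980.

[22] J. Liu and Y. Yin. Approximating #BIS in $\exp(\widetilde O(n^{1/3}))$ time. arXiv:2611.06657, 2026.

[23] P. Rebeschini and A. Karbasi. Fast mixing for discrete point processes. In *COLT*, 2015.

[24] L. Stockmeyer. On approximation algorithms for #P. *SIAM Journal on Computing*, 14, 1985.

[25] T. Shpakova and F. Bach. Parameter learning for log-supermodular distributions. In *NIPS*, 2016.
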